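# On the Least Sample Size for Kernel Estimators of a Multivariate Density

Claude

*Autonomous unpublished manuscript*

Let a density $p$ on $R^s$ be estimated from $n$ independent observations by

$$\hat p_n(x)=\frac1n\sum_{k=1}^n K(x-X_k).$$

We determine how many observations are needed in high dimension when both $p$ and the kernel are as favourable as possible.

For kernels with $\|K\|_1\le A$, where $A\ge1$ and $\ln A=o(s)$, the least sample size giving relative mean integral square error $\varepsilon\in(0,1)$ is

$$\left(\frac{(1+o(1))\,s}{8\ln[A/(1-\sqrt\varepsilon)]}\right)^{s/2}.$$

For kernels that are probability densities, the least expected total variation error is of order $n^{-2/(s+4)}$, with absolute constants. We also find its limit for exponential sample sizes, apart from at most countably many exponents. If in addition $p$ is log-concave, the critical sample size is $(\mathrm{const}\cdot s)^{s/4}$, even when the kernel is chosen from the data.

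## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent random vectors with a density $p$ on $R^s$. The kernel $K$ is a real function which may depend on $n$ and on $p$. Except in Section 4 it is not random. We call $K$ a *probability kernel* if it is a probability density. We use the two risks

$$I_n=E\int(\hat p_n-p)^2\,dx,\qquad J_n=E\int|\hat p_n-p|\,dx .$$

Whenever $I_n$ is considered, $p,K\in L_2$, and $\|\cdot\|$ is the norm of $L_2$. Then

$$I_n=\|K*p-p\|^2+\frac1n\left(\|K\|^2-\|K*p\|^2\right).\tag{1}$$

The relative error $I_n/\|p\|^2$ does not depend on the units of measurement.

Watson and Leadbetter [1] found the kernel that minimizes $I_n$. If $f$ is the characteristic function of $p$, the minimum is

$$I_n^*=\frac1{(2\pi)^s}\int\frac{|f|^2(1-|f|^2)}{1+(n-1)|f|^2}\,dt .\tag{2}$$

Mirzachmedov and Chashimov [2] showed that for bivariate Cauchy and normal laws $I_n^*$ exceeds $1/n$ only by logarithmic factors. This raises the question whether a sufficiently good density, with a kernel fitted to it, can escape the effect of dimension.

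The rapid growth of the necessary sample size has been computed for particular densities and kernels by Epanechnikov [3] and by Scott and Wand [4]. McDonald [5] gives worst-case bounds over smoothness classes in growing dimension. Biroli and Mézard [6] study kernel estimators with $n$ exponential in $s$. On the line, lower bounds for $J_n$ that hold for all densities are due to Devroye and Penrod [7] and Devroye [8]. Holmström and Klemelä [9] treat fixed $s$ as $n\to\infty$.

The lower bounds below hold for every density simultaneously (in Section 4, for every log-concave density), and their dependence on $s$ is sharp. In particular, when $n$ is exponential in $s$, the optimal kernel of [1], [2] can give a small relative error only if its $L_1$ norm is exponentially large.

Our main tool is the sharp Young inequality [10], [11]. Put $\psi(u)=u\ln u-(1-u)\ln(1-u)$. If $u_l\ge0$ and $u=\sum u_l<1$, then

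$$\|g_1*\dots*g_k\|_{1/(1-u)}\le\exp\Big\{\frac s2\Big[\sum\psi(u_l)-\psi(u)\Big]\Big\}\prod\|g_l\|_{1/(1-u_l)} .\tag{3}$$

Take $u_l=a_l\theta$, where $a_l\ge0$, $\sum a_l=1$ and $0<\theta\le1/2$. The convex function $\chi(u)=(1-u)\ln(1-u)$ satisfies $-\chi(u)\le u$ and $\chi(\theta)-\chi(a_1\theta)\le(1-a_1)\theta(2\theta-1)$. Hence, by Hölder's inequality, nonnegative functions satisfy

$$\int g_0\,(g_1*\dots*g_k)\le\exp\Big\{\frac{s\theta}2\Big[\sum a_l\ln a_l+2\theta(1-a_1)\Big]\Big\}\|g_0\|_{1/\theta}\prod\|g_l\|_{1/(1-a_l\theta)} .\tag{4}$$

This use of (3) goes back to Lieb's proof of the entropy power inequality [12]; see also [13].

Below, $|B|$ is the volume of a set $B$, $\gamma_v$ is the centred normal density with covariance $v$ times the identity, and $\Phi$ is the standard normal distribution function. The volume of the unit ball is at most $(2\pi e/s)^{s/2}$.

## 2. ASYMPTOTIC BEHAVIOUR OF $I_n$

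**Definition.** For $A\ge1$ and $0<\varepsilon<1$, let $N(s,A,\varepsilon)$ be the least $n$ such that $I_n\le\varepsilon\|p\|^2$ for some density $p$ and some kernel with $\|K\|_1\le A$. Let $\varrho_{n,s}$ be the infimum of $I_n/\|p\|^2$ over all densities and all probability kernels.

**Theorem 1.** *Put $\lambda=\ln[A/(1-\sqrt\varepsilon)]$.*

*(a) For all $s$, $n$ and $p$, the conditions $\|K\|_1\le A$ and $I_n\le\varepsilon\|p\|^2$ imply*

$$4+n\varepsilon\ge\Big(\frac s{8\lambda}\Big)^{s/2}.\tag{5}$$

*(b) If $\varepsilon$ is fixed, $s\to\infty$ and $\ln A=o(s)$, then $N(s,A,\varepsilon)^{2/s}\sim s/(8\lambda)$. For $A=1$ this is attained by probability kernels.*

*(c) As $s\to\infty$, uniformly in $n\ge1$,*

$$\varrho_{n,s}\sim\Big[1-\exp\Big(-\frac s8\,n^{-2/(s+4)}\Big)\Big]^2 .$$

The proof rests on two lemmas.

**Lemma 1.** *Let $g(y)=\int p(x)p(x+y)\,dx$. If $\|K\|_1\le A$ and $\|K\|^2\le V^{s/2}\|p\|^2$, where $A,V\ge1$, then*

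$$\int|K|\,g\le A\Big(1-\frac1{4V}\Big)^{s/2}\|p\|^2 .$$

Proof. Replacing $K$ by $K/A$, we may take $A=1$. Let $\theta=1/(4V-1)$. Hölder's inequality gives $\|K\|_{1/(1-\theta)}\le\|K\|^{2\theta}$ and $\|p\|_{2/(1+\theta)}\le\|p\|^{1-\theta}$. Apply (3) to $g$ with $u_1=u_2=(1-\theta)/2$. We obtain

$$\int|K|g\le\|K\|_{1/(1-\theta)}\|g\|_{1/\theta}\le\|p\|^2\exp\Big\{\frac s2\big[\theta\ln(4V\theta)-(1+\theta)\ln(1+\theta)\big]\Big\}.$$

Since $4V\theta=1+\theta$, the expression in square brackets equals $\ln(1-1/(4V))$. ∎

Let $T$ be a random vector with density proportional to $|f|^2$, and let $f_K$ be the Fourier transform of $K$. By (1) and Parseval's identity,

$$\frac{I_n}{\|p\|^2}\le E|1-f_K(T)|^2+\frac{\|K\|^2}{n\|p\|^2}.\tag{6}$$

**Lemma 2.** *Let $p$ be proportional to $(1-|x|^2)_+^m$ with $m=\lceil\sqrt s\,\rceil$, and let $U=4|T|^2/s^2$. Then $EU\to1$ and $EU^2\to1$ as $s\to\infty$. For each $c\in(0,1)$, the probability $P(U\le1-c)$ is exponentially small in $s$.*

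Proof. The function $f$ is proportional to $|t|^{-\mu}\mathcal J_\mu(|t|)$, where $\mathcal J_\mu$ is the Bessel function and $\mu=s/2+m$. So $|T|$ has density proportional to $\mathcal J_\mu(r)^2r^{-2m-1}$. For $-m-\frac12<b<\frac s2$, the Weber–Schafheitlin formula [14, 6.574.2] gives

$$\int_0^\infty\frac{\mathcal J_\mu(r)^2}{r^{2m+2b+1}}\,dr=\frac{\Gamma(m+b+\frac12)\,\Gamma(\frac s2-b)}{2\sqrt\pi\,\Gamma(m+b+1)\,\Gamma(\frac s2+2m+b+1)} .$$

Therefore

$$\frac{EU^{-b-1}}{EU^{-b}}=\frac{m+b+\frac12}{m+b+1}\cdot\frac{s^2/4}{(\frac s2-b-1)(\frac s2+2m+b+1)} .$$

The values $b=-1,-2$ give the two limits. For integers $0\le b<s/2$ the recurrence gives $EU^{-b}\le(1-4b^2/s^2)^{-b}$. With $b=\lfloor s\sqrt c/4\rfloor$, Markov's inequality yields $P(U\le1-c)\le[(1-c)/(1-c/4)]^b$. ∎

**Proof of Theorem 1.** (a) By (1), $\|K*p-p\|\le\sqrt\varepsilon\,\|p\|$. Hence $\|K*p\|\le2\|p\|$, and

$$\|K\|^2\le(4+n\varepsilon)\|p\|^2,\qquad\int Kg=\int p\,(K*p)\ge(1-\sqrt\varepsilon)\|p\|^2.\tag{7}$$

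Lemma 1 with $V^{s/2}=4+n\varepsilon$ gives $1-\sqrt\varepsilon\le Ae^{-s/(8V)}$, which is (5).

For the upper bounds we use the density of Lemma 2. Its support is the unit ball, so $\|p\|^{-2}$ is at most the volume of that ball.

Let $K_\ell$ be the uniform density on the centred ball of radius $\sqrt{8\ell/s}$. Let $\xi$ be one coordinate of a uniform point of the unit ball. Then

$$f_{K_\ell}(T)=E_\xi\cos\big(\sqrt{2\ell U}\,\sqrt s\,\xi\big).$$

Here $\sqrt s\,\xi$ is asymptotically standard normal and $sE\xi^2\le1$. Thus $f_{K_\ell}(T)-e^{-\ell}\to0$ in probability for bounded $\ell$, and $0\le1-f_{K_\ell}(T)\le\ell U$. We use the first fact when $\ell$ stays away from zero and the second when $\ell\to0$. Uniformly for bounded $\ell>0$, they give

$$E|1-f_{K_\ell}(T)|^2\le(1+o(1))(1-e^{-\ell})^2,\qquad\frac{\|K_\ell\|^2}{\|p\|^2}\le\Big(\frac s{8\ell}\Big)^{s/2}.\tag{8}$$

(b) The lower bound follows from (5). For the upper bound we may pass to a subsequence along which $A$ has a finite or infinite limit.

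Suppose that $A\to A_0<\infty$. Take $K=AK_\ell$ with a fixed $\ell$ slightly below $\lim\lambda$. The first term in (6) tends to $(1-A_0e^{-\ell})^2<\varepsilon$. The second tends to zero for $n=\lceil s\,(s/(8\ell))^{s/2}\rceil$. This gives the required bound.

Suppose that $A\to\infty$, so that $\lambda\sim\ln A$. Fix $\eta\in(0,1)$ and a small $\delta>0$, and put

$$M=\lfloor(1-\eta)\ln A\rfloor,\quad d=\lceil\delta M\rceil,\quad v=\frac{8M}{s^2},\quad\zeta(t)=\exp\Big(1-\frac{4|t|^2}{s^2}\Big),$$

$$\Psi=\zeta^M\sum_{j=0}^d\binom{M+j-1}{j}(1-\zeta)^j .$$

The function $\zeta$ is the Fourier transform of $e\gamma_{v/M}$. Hence $\Psi$ is the transform of $\gamma_v*\nu$, where $\nu$ is a signed measure of total variation at most $e^M\binom{M+d}d4^d$. We choose $\delta$ so small that this is at most $A$ for large $s$. In particular $|\Psi|\le A$.

The sum in $\Psi$ is a Taylor polynomial of $\zeta^{-M}$ at $\zeta=1$. Therefore $0\le\Psi\le1$ when $\zeta\le1$. When $|1-\zeta|\le r\le1/4$, we have

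$$|\Psi-1|\le2^M\sum_{j>d}2^{M+j}r^j\le2\cdot4^M(2r)^d .$$

This tends to zero if $r$ is fixed with $(2r)^\delta\le1/8$. By Lemma 2 and the condition $\ln A=o(s)$,

$$E|1-\Psi(T)|^2\le o(1)+P(\zeta(T)<1-r)+(1+A)^2P(\zeta(T)>1+r)\to0 .$$

Now let $K=\gamma'*\nu$, where $\gamma'=\gamma_v\,1\{|x|^2\ge(1-\eta)sv\}$. The mass removed from $\gamma_v$ is exponentially small in $s$, so $\sup|f_K-\Psi|\to0$. Also $\|K\|_1\le A$, and

$$\frac{\|K\|^2}{\|p\|^2}\le A^2\sup\gamma'\cdot\Big(\frac{2\pi e}s\Big)^{s/2}=A^2\Big(\frac{e^\eta s}{8M}\Big)^{s/2}.$$

By (6), $N^{2/s}\le(1+o(1))e^\eta s/(8M)$. It remains to let $\eta\to0$.

(c) Put $x=(s/8)n^{-2/(s+4)}$. Consider a probability kernel with relative error $\varepsilon<1$, and let $\lambda=-\ln(1-\sqrt\varepsilon)$.

If $\lambda>s/32$, then $\varepsilon=1-o(1)$. Otherwise, for $s\ge3$, (5) and $\varepsilon\le\lambda^2$ give $(s/(8\lambda))^{s/2}\le2n\lambda^2$. This means that

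$$\lambda\ge x\,(s^2/32)^{-2/(s+4)}=(1-o(1))\,x .$$

In both cases $\varepsilon\ge(1-o(1))(1-e^{-x})^2$.

For the upper bound, note that $\varrho_{n,s}\le1$, as is seen by letting $\|K\|\to0$. So it is enough to consider bounded $x$. Take $K=K_\ell$ with $\ell=(1+\eta)x$. The second term in (6) is at most $(1+\eta)^{-s/2}(8x/s)^2=o(x^2)$. Apply (8) and let $\eta\to0$. ∎

Inequality (5) extends to linear estimators that are not convolutions, such as histograms, provided that the location of $p$ is unknown.

**Corollary.** *Let $\hat p_n(z)=n^{-1}\sum k(z,X_i)$, where $k$ is not random and $\int|k(z,x)|\,dz\le A$ for all $x$. If $I_n\le\varepsilon\|p\|^2$ at every translate of some density $p\in L_2$, then (5) holds.*

Proof. Write $p_a=p(\cdot-a)$. As in (7), for every $a$,

$$\int\|k(\cdot,x)\|^2p_a(x)\,dx\le(4+n\varepsilon)\|p\|^2,$$

$$\iint|k(x+y,x)|\,p_a(x)p_a(x+y)\,dx\,dy\ge(1-\sqrt\varepsilon)\|p\|^2 .$$

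Average both inequalities over $a\in D=[-r,r]^s$ and let $r\to\infty$. The average of $p_a$ is at least $(1-o(1))/|D|$ on the concentric cube $D'$ with half-side $r-\sqrt r$. Its mass outside $D'$ therefore tends to zero. By the Cauchy–Schwarz inequality, the points $x\notin D'$ contribute $o(1)$ to the second average.

The average of $p_a(x)p_a(x+y)$ is at most $g(y)/|D|$. Thus the function $K(y)=|D|^{-1}\int_{D'}|k(x+y,x)|\,dx$ satisfies

$$\|K\|_1\le A,\qquad\|K\|^2\le(4+n\varepsilon+o(1))\|p\|^2,\qquad\int Kg\ge(1-\sqrt\varepsilon-o(1))\|p\|^2 .$$

Lemma 1 completes the proof. ∎

## 3. ASYMPTOTIC BEHAVIOUR OF $J_n$

In this section $K$ is a probability kernel. Square integrability is not required.

**Definition.** Let $\tau_{n,s}$ be the infimum of the expected total variation error $J_n/2$ over all densities and all probability kernels. For $L>1$ put

$$\Lambda(L)=\sup\sum_{k=0}^\infty q_k,\qquad q_k=P(H_1+\dots+H_j<LH_j\ \text{ for all }j\le k).$$

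The supremum is over all sequences of independent, identically distributed, positive random variables $H_j$.

The function $\Lambda$ is nondecreasing, and it is finite by Lemma 3 below. It therefore has at most countably many discontinuities.

**Theorem 2.** *Put $L_{n,s}=n^{2/(s+4)}$.*

*(a) There is an absolute constant $c>0$ such that $c/L_{n,s}\le\tau_{n,s}\le5/L_{n,s}$ for all $n$ and $s$.*

*(b) If $s\to\infty$ and $L_{n,s}\to\infty$, then $\tau_{n,s}\sim1/L_{n,s}$.*

*(c) If $s\to\infty$ and $L_{n,s}\to L\in(1,\infty)$, then*

$$\frac1{\Lambda(L+)}\le\liminf\tau_{n,s}\le\limsup\tau_{n,s}\le\frac1{\Lambda(L)} .$$

*In particular, $\tau_{n,s}\to1/e$ for every $L\in(1,2)$.*

Four lemmas are needed. We write $S_j=H_1+\dots+H_j$.

**Lemma 3.** *Let $\ell=\lceil L\rceil-1$. Then $q_k\le\prod_{j\le k}\min(1,\ell/j)$. Moreover, $\Lambda(L)=e$ for $1<L\le2$.*

Proof. Break ties at random. If $S_j<LH_j$, then $H_j$ is one of the $\ell$ largest among $H_1,\dots,H_j$. The successive relative ranks are independent and uniformly distributed, which gives the bound. For $\ell=1$ it gives $\Lambda\le\sum1/k!=e$. Conversely, let $\ln H_j$ be uniform on $[0,R]$. Then $q_k\to1/k!$ as $R\to\infty$. ∎

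**Lemma 4.** *Let $Y_1,\dots,Y_j$ be independent with density $K$. Put $H_l=K(Y_l)^{-2/s}$ and $Z=x+Y_1+\dots+Y_j$. For fixed $j$ and $\delta>0$,*

$$P\big(p(Z)^{-2/s}\le(1-\delta)S_j\big)\to0\qquad(s\to\infty),$$

*uniformly in $x$, $p$ and $K$.*

Proof. Apply (4) with $g_0=p(x+\cdot)^\theta$ and $g_l=K^{1-a_l\theta}$. All the norms equal one, and the left side is $E\big[p(Z)^\theta\prod K(Y_l)^{-a_l\theta}\big]$. Markov's inequality gives

$$P\Big(p(Z)^{-2/s}\le e^{-3\theta}\prod_{a_l>0}(H_l/a_l)^{a_l}\Big)\le e^{-s\theta^2/2}.$$

The product is continuous and homogeneous of degree one in $(H_1,\dots,H_j)$. It equals $S_j$ when this vector is proportional to $a$. By compactness of the simplex, there is a finite set of vectors $a$ over which the maximum of the product is always at least $(1-\delta/2)S_j$. Fix a small $\theta$ and sum the probabilities over this set. ∎

The next lemma is a form of Wyner's covering argument [15].

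**Lemma 5.** *Let $(X_i,\epsilon_i)$ be independent and identically distributed, with $\epsilon_i\in\{0,1\}$, and let $\tilde p(z)=n^{-1}\sum\epsilon_i\gamma_h(z-X_i)$. Let $Y$ have density $\gamma_h$ and be independent of the sample. The parameters $n$, $h$, $u$ may depend on $s$. Suppose that, given $\epsilon_1=1$, we have $|X_1+Y|^2/(su)\to1$ in probability, and that $\limsup u/(hn^{2/s})<1$. Then $E\|\tilde p-E\tilde p\|_1\to0$ as $s\to\infty$.*

Proof. Put $\kappa=(2\pi he^{1-\eta})^{-s/2}$ and $B=\{|z|^2\le e^\eta su\}$. If $\gamma_h$ is replaced by $\gamma_h1\{\gamma_h\le\kappa\}$, the variance of the estimator at $z$ is at most $\kappa E\tilde p(z)/n$. Hence

$$E\|\tilde p-E\tilde p\|_1\le\sqrt{\kappa|B|/n}+2P(\gamma_h(Y)>\kappa)+2P(X_1+Y\notin B\mid\epsilon_1=1).$$

The last two terms tend to zero. So does the first if $\eta>0$ is small, because $\kappa|B|\le(e^{2\eta}u/h)^{s/2}$. ∎

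**Lemma 6.** *For $0<\eta\le1/18$ there is a constant $C_\eta\ge1$ with the following property. If $J_n\le2\tau$ and $0<\tau\le\eta^2/46$, then*

$$\Big(\frac{1-9\eta}\tau\Big)^{s/2}\le C_\eta(1+n\tau^2).\tag{9}$$

Proof. Choose $\kappa>0$ and a set $F$ such that $\int_FK=\eta$, $K\ge\kappa$ on $F$, and $K\le\kappa$ outside $F$. Put $q=K*p$ and $q_F=(K1_F)*p$. We first show that $p$ is concentrated on a set of small volume.

Fix $z$ with $q(z)\le\kappa/2$. Let $\xi_i=K(z-X_i)$ and $\xi_i'=(K1_F)(z-X_i)$. Then $|\xi_i-q(z)|\ge\xi_i'/2$ and $P(\xi_i'>0)\le q_F(z)/\kappa$. Symmetrization and Khintchine's inequality with the constant $1/\sqrt2$ [16] give

$$E|\hat p_n(z)-q(z)|\ge\frac1{4\sqrt2\,n}E\Big(\sum\xi_i'^2\Big)^{1/2}\ge\frac1{4\sqrt2}\,\frac{q_F(z)}{\sqrt{1+nq_F(z)/\kappa}} .$$

For the last step we used $(\sum\xi_i'^2)^{1/2}\ge\sum\xi_i'(1+\nu_i)^{-1/2}$, where $\nu_i$ counts the indices $l\ne i$ with $\xi_l'>0$. The variable $\nu_i$ is independent of $\xi_i'$, and Jensen's inequality applies.

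The integral of the left side over $z$ is at most $4\tau$. Put

$$t=\frac{\kappa\eta^4}{46^2n\tau^2},\qquad B'=\{q>\kappa/2\}\cup\{q_F>t\}.$$

The integral of $q_F$ outside $B'$ is then at most $23\tau\sqrt{1+nt/\kappa}\le\eta^2$. Since $q_F/\eta$ is a mixture of translates of $p$, some translate $B$ of $B'$ satisfies

$$\int_Bp\ge1-\eta,\qquad\kappa|B|\le2+46^2\eta^{-3}n\tau^2.\tag{10}$$

Next let $k=\lfloor(1-4\eta)/\tau\rfloor$ and $Z=X_1+Y_1+\dots+Y_k$, where the $Y_l$ have density $K$ and all summands are independent. The total variation distance between $q$ and $p$ is at most $\tau$. Hence the distance between the law of $Z$ and $p$ is at most $k\tau$, and $P(Z\in B)\ge3\eta$.

Since $k\ge\eta^{-2}$, Chebyshev's inequality shows that more than $2\eta k$ of the $Y_l$ fall in $F$ with probability at most $\eta$. We may therefore condition on the set of indices with $Y_l\notin F$ in such a way that this set has $k'\ge(1-2\eta)k\ge(1-7\eta)/\tau$ elements and the conditional probability of $Z\in B$ is at least $2\eta$.

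The corresponding $k'$ summands have conditional densities bounded by $2\kappa$. Condition also on the other summands, and apply (4) with $g_0$ the indicator of a translate of $B$, $\theta=\eta$ and $a_l=1/k'$. We obtain

$$2\eta\le\big[2\kappa|B|\,(e^{2\eta}/k')^{s/2}\big]^\eta .$$

Together with (10) this gives (9). ∎

**Proof of Theorem 2.** *Lower bounds in (a) and (b).* If $\tau$ is below a suitable positive constant $\tau_0(\eta)$, the left side of (9) is at least $2C_\eta$ for every $s\ge1$. The term 1 on the right can then be absorbed. Consequently

$$\tau_{n,s}\ge\min\Big\{\tau_0(\eta),\ (1-9\eta)(2C_\eta)^{-2/(s+4)}L_{n,s}^{-1}\Big\}.$$

Take $\eta=1/18$ for (a), and let $\eta$ be arbitrarily small for (b).

*Upper bounds in (a) and (b).* Let $G_r\ge0$ be the Green function of the ball of radius $r$ with pole at the centre, extended by zero. Then $\Delta G_r=\sigma_r-\delta_0$ and $\int G_r=r^2/(2s)$, where $\sigma_r$ is the uniform law on the sphere. Take $p=2sG_1$. For $s=1$ this is the triangular density, which is extremal in [7].

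Let $K$ be uniform on the centred ball of radius $h$, and let $Y$ have density $K$. Then $K*p-p=(EG_{|Y|})*\Delta p$, so

$$\|K*p-p\|_1\le\frac{h^2}{2s}\cdot4s=2h^2 .$$

The estimator vanishes outside the ball of radius $1+h$. Hence the Cauchy–Schwarz inequality gives

$$\tau_{n,s}\le h^2+\frac1{2\sqrt n}\Big(\frac{1+h}h\Big)^{s/2}.$$

Put $u=n^{-1/(s+4)}$. If $u\le1/2$, the choice $h=u/(1-u)$ gives $\tau_{n,s}\le5u^2$. If $u>1/2$, this bound is trivial. Under the conditions of (b), the choice $h=(1+\eta)u$ gives $\tau_{n,s}\le((1+\eta)^2+o(1))u^2$.

*Lower bound in (c).* Fix $p$ and $K$, and put $\tau=J_n/2$. Define a positive operator by

$$Qg(z)=\int g(x)K(z-x)\,1\{K(z-x)\le sn\,p(z)\}\,dx .$$

Let $p'(z)$ be the part of $\hat p_n(z)$ formed by the terms with $K(z-X_i)\le sn\,p(z)$. Then $Ep'=Qp$. The set where $p'\ne\hat p_n$ has $p$-measure at most $n\cdot1/(sn)$. By concavity of the minimum,

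$$1-\tau=E\int\min(\hat p_n,p)\le\int\min(Qp,p)+\frac1s .$$

Thus $b=(p-Qp)_+$ has integral at most $\tau+1/s$. Iterating the inequality $p\le b+Qp$, we get

$$1\le\sum_{k<m}\int Q^kb+\int Q^mp .\tag{11}$$

In the notation of Lemma 4, $\int Q^kg=\int g(x)\pi_k(x)\,dx$, where

$$\pi_k(x)=P\big(p(x+Y_1+\dots+Y_j)^{-2/s}\le(sn)^{2/s}H_j\ \text{ for all }j\le k\big).$$

Fix $L'>L$. Since $(sn)^{2/s}\to L$, Lemma 4 gives $\sup_x\pi_k(x)\le q_k+o(1)$, where $q_k$ is formed with $L'$. The error is uniform in $p$ and $K$. For fixed $m$, (11) becomes

$$1\le(\tau+1/s)\,\Lambda(L')+q_m+o(1).$$

By Lemma 3, $q_m\to0$ as $m\to\infty$, uniformly in the law of $H_1$. Let first $s\to\infty$, then $m\to\infty$, and finally $L'\downarrow L$.

*Upper bound in (c).* Fix $\eta>0$. The inequalities defining $q_k$ are strict. By Fatou's lemma we can therefore choose an integer $m$, a number $v>0$ and a law of $H_1$ with finitely many values such that the events

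$$D_k=\{v+S_j<LH_j\ \text{ for all }j\le k\}$$

satisfy $W=\sum_{k=0}^mP(D_k)\ge\Lambda(L)-\eta$. Put

$$K=E\gamma_{H_1},\qquad p=\frac1W\sum_{k=0}^mE\big[\gamma_{v+S_k}1_{D_k}\big].$$

Attach to each observation the label $(k,H_1,\dots,H_k)$ of the component from which it was drawn. In its term $K(z-X_i)$, retain the component $\gamma_h$ only if $k<m$ and $v+S_k+h<Lh$. This defines a function $p'\le\hat p_n$ with $Ep'=p-\gamma_v/W$.

The function $p'$ is a finite combination of estimators of the form in Lemma 5, with $u=v+S_k+h$. Hence $E\|p'-Ep'\|_1\to0$, and

$$\frac{J_n}2=E\int(p-\hat p_n)_+\le E\int(p-p')_+\le\frac1W+o(1).$$

Letting $\eta\to0$ gives the upper bound. The value $1/e$ follows from Lemma 3. ∎

## 4. ASYMPTOTIC BEHAVIOUR OF $J_n$ FOR LOG-CONCAVE DENSITIES

The densities used for the upper bounds in Section 3 spread their mass over many scales. A log-concave density cannot do so, and an exponential number of observations is then no longer enough. In this section the probability kernel may be any measurable function of the sample and may also depend on $p$. This covers every rule for selecting its shape or its bandwidth matrix.

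**Theorem 3.** *Let $s\to\infty$ and $\sqrt s\,n^{-2/s}\to c\in(0,\infty)$. Then the infimum of $J_n/2$ over all log-concave densities and all data-dependent probability kernels tends to*

$$2\Phi(c/4)-1 .$$

*The limit is attained by the density proportional to $e^{-|x|}$ with nonrandom normal kernels.*

The following lemma is related to the sharp bound $\operatorname{Var}\ln p(X)\le s$ in [17].

**Lemma 7.** *Let $X$ have a log-concave density $p=e^{-w}$. There is a number $t_0=t_0(p)$ such that, for every fixed $a>0$ and uniformly in $p$,*

$$P\big(|w(X)-t_0|<a\sqrt s\big)\ge2\Phi(a)-1-o(1).$$

Proof. We may take $p$ upper semicontinuous. Let $\mathcal E$ be an independent standard exponential variable. Then $w(X)+\mathcal E$ has density $e^{-t}r(t)^s$, where $r(t)=|\{w\le t\}|^{1/s}$. By the Brunn–Minkowski inequality, $r$ is concave on $[\min w,\infty)$.

Let $t_0$ maximize this density. Then $r(t_0+u)\le r(t_0)e^{u/s}$, and concavity improves this to $r(t_0+u)\le r(t_0)(1+u/s)_+$. The ratio $r(t_0+u)/(1+u/s)$ is quasi-concave for $u>-s$ and is maximal at zero. So it increases up to zero and decreases afterwards.

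Compare $w(X)+\mathcal E-t_0$ with a shifted gamma variable whose density is proportional to $e^{-u}(1+u/s)_+^s$. Conditionally on either half-line, the first variable gives at least as much probability to $|u|<a\sqrt s$ as the second. For the gamma variable both conditional probabilities tend to $2\Phi(a)-1$. Finally, $\mathcal E/\sqrt s\to0$ in probability. ∎

**Proof of Theorem 3.** Fix $\theta\in(0,1/3)$ and put

$$\kappa=sn\,e^{-t_0+s^{3/4}},\qquad b=(\kappa e^{t_0})^{-2/s}\sim\frac c{\sqrt s},\qquad d=\frac{sb}4(1-3\theta),$$

$$D=\{w\le t_0+d\},\qquad D_1=\{w\le t_0-d\}.$$

Note that $|D|\le e^{t_0+d}$.

The random set $G=\bigcup_i\{z:K(z-X_i)>\kappa\}$ has volume at most $n/\kappa$. By Lemma 7,

$$\int_Gp\le P\big(w(X)\le t_0-s^{3/4}\big)+1/s=o(1).$$

Let $K'=K1\{K\le\kappa\}$, and put

$$g_n(y)=\frac1n\sum_i1\{X_i\notin D_1,\ X_i+y\in D\},\qquad g=Eg_n .$$

Comparing $p$ and $\hat p_n$ on $D\setminus G$, we obtain

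$$\frac{J_n}2\ge P(X\in D\setminus D_1)-E\int K'g_n-o(1).\tag{12}$$

For every realization of $K$, apply (4) to the functions $1_D$, $p(1-1_{D_1})$ and $K'$, with weights $1-b$ and $b$. The three norms are at most $e^{\theta(t_0+d)}$, $e^{-\theta(1-b)(t_0-d)}$ and $\kappa^{b\theta}$. By the definition of $b$ and the inequality $\ln(1-b)\le-b$,

$$\int K'g\le\exp\Big\{\theta\Big[2d-\frac{sb}2(1-b-2\theta)\Big]\Big\}=\exp\Big\{-\frac{sb\,\theta(\theta-b)}2\Big\}\to0 .$$

The fourth central moment of a binomial proportion satisfies $E(g_n-g)^4\le3g/n^2$, and $\int g\le|D|$. Since $\|K'\|_{4/3}\le\kappa^{1/4}$,

$$E\int K'|g_n-g|\le\Big(\frac{3\kappa|D|}{n^2}\Big)^{1/4}\le\Big(\frac{3s\,e^{s^{3/4}+d}}n\Big)^{1/4}\to0 .$$

By (12) and Lemma 7, $J_n/2\ge2\Phi(c(1-3\theta)/4)-1-o(1)$, uniformly in $p$ and $K$. Letting $\theta\to0$ gives the lower bound.

For the upper bound, the density proportional to $e^{-|x|}$ equals $E\gamma_V$, where $V$ has the law $\chi^2_{s+1}$. Take $K=\gamma_h$ with $h=c'\sqrt s$ and $c'>c$. Lemma 5 with $u=s$ gives $E\|\hat p_n-K*p\|_1\to0$.

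The densities $p$ and $K*p$ are radial. The corresponding squared radii are $VR$ and $(V+h)R$, where $R$ is an independent $\chi_s^2$ variable. By Scheffé's theorem, $\sqrt s\ln(R/s)$ tends to $N(0,2)$ in total variation. The variables $\sqrt s\ln(V/s)$ and $\sqrt s\ln((V+h)/s)$ tend in law to $N(0,2)$ and $N(c',2)$.

The normalized logarithms of the squared radii therefore tend in total variation to $N(0,4)$ and $N(c',4)$. Hence $J_n/2\to2\Phi(c'/4)-1$. It remains to let $c'\downarrow c$. ∎

## 5. EXAMPLES

**Example 1.** Let $\varepsilon=0.1$ and $A=1$, so that $\lambda\approx0.3801$. By (5), every density and every nonrandom probability kernel require at least the following numbers of observations for relative error $\varepsilon$.

| $s$ | 10 | 20 | 50 |
|---|---|---|---|
| $n$ | $3.8\cdot10^3$ | $1.5\cdot10^9$ | $2\cdot10^{31}$ |

**Example 2.** Consider the $s$-dimensional versions of the three laws in [2]: the product Cauchy, the spherical Cauchy and the normal law. In each case $|f|^2=e^{-\omega}$, where $\omega$ is homogeneous of degree $\alpha$. Here $\alpha=1$ for the Cauchy laws and $\alpha=2$ for the normal law. So $\omega(T)$ has the gamma law with parameter $s/\alpha$.

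For $n=\lceil e^{\beta s}\rceil$ with $\beta>1/\alpha$, formula (2) gives

$$\frac{I_n^*}{\|p\|^2}\le E\frac1{1+ne^{-\omega(T)}}\to0 .$$

For the same $n$, the least relative error of a probability kernel tends to 1, by Theorem 1(c). By (5), the optimal kernel $K^*$ must satisfy

$$\|K^*\|_1\ge\exp\Big\{(1-o(1))\,\frac s8\,e^{-2\beta}\Big\}.$$

**Example 3.** Let $p=\gamma_1$, let $K$ be a probability kernel, and let $\lambda=-\ln(1-\sqrt\varepsilon)$. Here $\|p\|^2=(4\pi)^{-s/2}$, and the function $g$ of Lemma 1 is $\|p\|^2e^{-|y|^2/4}$.

For $\ell>\lambda$, split the integral $\int Kg$ in (7) at $|y|^2=4\ell$. This gives

$$e^{-\lambda}\le e^{-\ell}+\big[(4+n\varepsilon)(2e\ell/s)^{s/2}\big]^{1/2}.$$

For $\ell<\lambda$, the uniform kernel on the ball $|y|^2\le4\ell$ satisfies $f_K(T)\to e^{-\ell}$ in probability, and $(\|K\|^2/\|p\|^2)^{2/s}\sim s/(2e\ell)$.

These two facts and (6) show that the least sample size for the normal density is

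$$\Big(\frac{(1+o(1))\,s}{2e\lambda}\Big)^{s/2}.$$

It exceeds the least sample size over all densities by the factor $(4/e)^{s/2+o(s)}$.
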